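\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\bv}{\mathbf v}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}
\newcommand{\done}{\hfill$\square$}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{\bf Sharp Dependence Thresholds in the Gaussian Approximation of the Quasi-Likelihood Estimator for Nonlinear Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debaly and Zotsa-Ngoufack proved a Berry--Esseen bound of order $\log n/\sqrt n$ for the sandwich-studentized quasi-likelihood estimator in nonlinear autoregressions with geometrically decaying functional dependence. We determine how far the dependence condition can be relaxed. Assume twelve moments, a smooth increasing link, a nondegenerate sandwich matrix, and $L^{12}$ dependence coefficients of order $k^{-a}$. The worst-case rate is then $n^{-1/2}$ for $a>1$, $\log n/\sqrt n$ for $a=1$, and $n^{1/2-a}$ for $1/2<a<1$. For $a\le1/2$ there is no rate. The lower bounds for $a\le1$ hold for every such link, in models where the response is an i.i.d.\ sequence, the covariate is an i.i.d.\ Gaussian sequence, and all cross-correlations vanish. The matching upper bounds rest on a Berry--Esseen theorem for martingale differences with six moments that are functions of i.i.d.\ innovations. For these the rate $n^{-1/2}$ holds as soon as $a>1$, whereas the sharp threshold for general stationary sums is $3/2$.
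\end{abstract}

\section{Introduction}

Linear and softplus count autoregressions, dynamic binary models, beta autoregressions and squared ARCH processes all have a conditional mean of the form
\begin{equation}\label{eq:model}
\E[Y_t\mid\cF_{t-1}]=g\Big(\omega+\sum_{i=1}^p\alpha_iY_{t-i}+\gamma^\top X_{t-1}\Big),
\qquad \cF_t=\sigma(Y_s,X_s:s\le t).
\end{equation}
Debaly and Zotsa-Ngoufack \cite{DZ} show that every projection of the studentized quasi-likelihood estimator in \eqref{eq:model} is within $O(\log n/\sqrt n)$ of the normal law in Kolmogorov distance. They assume that the functional dependence coefficients \cite{Wu} of $(Y_t,X_t)$ decay geometrically. This is natural for the autoregressive part, but less so for the covariates, which in their application are squared index returns. We ask what happens when the coefficient at lag $k$ is only $O(k^{-a})$.

For general stationary sums, the threshold for the classical rate is known. Extending \cite{J16}, Jirak \cite{J26} obtains the rate $n^{-1/2}$ under three moments when the coefficients are summable with weight $k^{1/2}$, that is, for $a>3/2$. He also shows that no smaller power suffices. Jirak, Peer and Wu \cite{JPW} show that a logarithm is lost at the boundary. The $n^{-1/2}$ bounds for studentized sums \cite{J25,CLZ,JW} require at least as much decay, and the bound of Herv\'e, Ledoux and Patilea \cite{HLP} for $M$-estimators requires geometric ergodicity.

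The score in \eqref{eq:model} is a martingale, but general martingale bounds are too weak for our purpose. They give at best the square root of the relative fluctuation of the conditional variance \cite{Hae}, and this loss is unavoidable without further structure \cite{Bol,Mou}.

We use the martingale property and the dependence measure together, and find that the threshold is $a=1$. Under the assumptions of Section~3, which are weaker than those of the Berry--Esseen theorem of \cite{DZ}, we prove the following.

\begin{enumerate}
\item[(i)] \emph{Lower bounds.} For every admissible link we construct models in which the error is at least of order $\log n/\sqrt n$ when $a=1$, and $n^{1/2-a}$ when $1/2<a<1$ (Theorem~\ref{th:one}). In a second construction the two-sided test over-rejects, along a subsequence, by $cn^{1/2-a}$ when $1/2<a<1$, and by an amount that vanishes arbitrarily slowly when $a=1/2$ (Theorem~\ref{th:two}). In both, each observed series taken alone is i.i.d.

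\item[(ii)] \emph{Matching upper bounds.} Theorem~\ref{th:upper} gives these same orders, and $n^{-1/2}$ for every $a>1$, uniformly over directions. The coefficients need not be summable, and the responses may be discrete. To our knowledge the result for $a\le3/2$ is new even for the unstudentized score (Lemma~\ref{lem:BE}).

\item[(iii)] \emph{Exact thresholds.} The bound of \cite{DZ} holds throughout the class with decay $k^{-a}$ if and only if $a\ge1$. A nonincreasing envelope for the coefficients guarantees the rate $n^{-1/2}$ if and only if it is summable (Corollary~\ref{cor:main}).
\end{enumerate}

Several tools are borrowed. The linearization of the estimator follows \cite{DZ}. Lindeberg's method combined with a self-improving concentration estimate goes back to Bolthausen \cite{Bol} and Rio \cite{Rio}. The dyadic decomposition over lags is that of Liu, Xiao and Wu \cite{LXW}, and the treatment of a nonlinear remainder through concentration on a random interval is due to Chen and Shao \cite{CS}. The bias in our first example is related to Stambaugh's \cite{Sta}. Moving windows of many lengths, as in our second example, also appear in the counterexamples of \cite{J26,JPW}.

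Section~2 defines the statistics and the family of examples. Section~3 states the results and Section~4 discusses their limits. All proofs are in the supplementary material.

\section{Models and estimators}

\subsection{The studentized statistics}

Let $Z_{t-1}=(1,Y_{t-1},\dots,Y_{t-p},X_{t-1}^\top)^\top$, where lags or covariates may be absent. Let $\theta_0$ be the true value of $\theta=(\omega,\alpha_1,\dots,\alpha_p,\gamma^\top)^\top$, and put $U_t(\theta)=\{Y_t-g(\theta^\top Z_{t-1})\}Z_{t-1}$. The estimator $\widehat\theta_n$ solves $\sum_{t=1}^nU_t(\theta)=0$. Write $U_t=U_t(\theta_0)$ and
\[
S_n=\frac1n\sum_{t=1}^nU_t,\qquad
A_n=\frac1n\sum_{t=1}^ng'(\theta_0^\top Z_{t-1})Z_{t-1}Z_{t-1}^\top,\qquad
L_n=\frac1n\sum_{t=1}^nU_tU_t^\top .
\]
Let $A_0=\E A_n$ and $L_0=\E L_n$, and let $\widehat A_n,\widehat L_n$ be $A_n,L_n$ evaluated at $\widehat\theta_n$. For a unit vector $u$, the projection statistic of \cite{DZ} and the sandwich $t$-statistic are
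\[
T_n(u)=\sqrt n\,u^\top\widehat L_n^{-1/2}\widehat A_n(\widehat\theta_n-\theta_0),
\qquad
T_n^*(u)=\frac{\sqrt n\,u^\top(\widehat\theta_n-\theta_0)}{(u^\top\widehat A_n^{-1}\widehat L_n\widehat A_n^{-1}u)^{1/2}} .
\]
They are set to zero when undefined. We study
\[
\Delta_n=\sup_{\|u\|=1}\ \max_{T\in\{T_n(u),T_n^*(u)\}}\ \sup_{x\in\R}|\P(T\le x)-\Phi(x)|.
\]
Both statistics equal $\sqrt n\,\bv(\widehat A_n,\widehat L_n)^\top\widehat A_n(\widehat\theta_n-\theta_0)$, where respectively
\[
\bv(A,L)=L^{-1/2}u,\qquad \bv(A,L)=A^{-1}u/(u^\top A^{-1}LA^{-1}u)^{1/2}.
\]
In both cases $\bv(A,L)^\top L\,\bv(A,L)=1$.

\subsection{Two i.i.d.\ series with a moving conditional correlation}\label{sec:ex}

Fix a link $g$ and a nondegenerate law $\mathcal P$ with twelve finite moments, mean $g(\omega_0)$ and variance $\sigma^2$. It may for instance be Poisson, Bernoulli, beta or Gaussian. Let $\varepsilon_t=(N_t,N_t')$ be i.i.d.\ standard Gaussian vectors in $\R^2$. Let $\phi_t$ be a fixed function of $(\varepsilon_{t-1},\varepsilon_{t-2},\dots)$ with $\E\sin\phi_t=0$. With $q_{\mathcal P}$ the quantile function of $\mathcal P$, set
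\begin{equation}\label{eq:ex}
Y_t=q_{\mathcal P}(\Phi(N_t)),\qquad X_t=N_t\sin\phi_t+N_t'\cos\phi_t .
\end{equation}
Given the past innovations, $Y_t$ has law $\mathcal P$ and $X_t$ has law $N(0,1)$. Hence each series is i.i.d., and \eqref{eq:model} holds with $p=1$ and $\theta_0=(\omega_0,0,0)^\top$. The conditional covariance of $Y_t$ and $X_t$ is $\beta\sin\phi_t$, where $\beta=\E[Y_0N_0]>0$. It has mean zero, and the two series are uncorrelated at all leads and lags.

In these models $T_n$ denotes either $T_n(u)$ or $T_n^*(u)$ with $u=(0,0,1)^\top$. The second is the usual $t$-statistic for $\gamma=0$.

\section{Large sample properties}

Let $(\varepsilon_t)$ be i.i.d.\ and $\cE_t=\sigma(\varepsilon_s:s\le t)$. A sequence is \emph{causal} if its $t$-th term is a fixed function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$. We write $\E^s$ for conditional expectation given $(\varepsilon_t)_{t>s}$.

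\begin{assumption}\label{ass:dep}
The process $V_t=(Y_t,X_t)$ is causal and $\E\|V_0\|^{12}<\infty$. The sequence $(\psi_m)_{m\ge0}$ is positive and nonincreasing, and $\|V_0-\E^{-m}V_0\|_{12}\le\psi_m$.
\end{assumption}

\begin{assumption}\label{ass:link}
The functions $g$ and $g'$ are Lipschitz, $g'>0$, and $A_0$ and $L_0$ are positive definite.
\end{assumption}

The functional dependence coefficient is $\delta(k)=\|V_k-\widetilde V_k\|_{12}$, where $\widetilde V_k$ is computed with $\varepsilon_0$ replaced by an independent copy. The variables $(\E^{-k-1}-\E^{-k})V_0$, $k\ge0$, are martingale differences with $L^{12}$ norms at most $\delta(k)$. By Burkholder's inequality,
\begin{equation}\label{eq:psi}
\|V_0-\E^{-m}V_0\|_{12}\le C\Big(\sum_{k\ge m}\delta(k)^2\Big)^{1/2}.
\end{equation}
The Berry--Esseen theorem of \cite{DZ} requires moments of order at least $27/2$. Its hypotheses imply ours and, by interpolation, geometric decay of $\delta(k)$. Our bounds are expressed through
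\[
\Lambda_n=\sum_{k=1}^n\frac{\psi_{k-1}}{\sqrt k},\qquad
\Lambda_n^*=\sum_{k=1}^n\frac{\psi_{k-1}}{\sqrt k}\log\frac{2n}k .
\]

The first step is deterministic. Put $\mathsf E_t=Y_t^4+\sum_iZ_{t-1,i}^4$. Let $G_t$ stack the centered entries of $U_t$, $g'(\theta_0^\top Z_{t-1})Z_{t-1}Z_{t-1}^\top$, $U_tU_t^\top$ and $\mathsf E_t$, and let $\bar G_n=n^{-1}\sum_{t=1}^nG_t$.

\begin{lem}\label{lem:lin}
Under Assumptions~\ref{ass:dep} and \ref{ass:link} there are $c,C>0$, independent of $u$ and $n$, such that on $\{\|\bar G_n\|\le c\}$ the root $\widehat\theta_n$ exists and is unique, and either statistic $T$ satisfies
\[
|T-\sqrt n\,\bv(A_n,L_n)^\top S_n|\le C\sqrt n\,\|S_n\|^2 .
\]
\end{lem}

The next two lemmas concern any real causal sequence $(\xi_t)$, adapted to a filtration $\cF_t\subset\cE_t$, such that
\begin{equation}\label{eq:mds}
\E[\xi_t\mid\cF_{t-1}]=0,\qquad \E\xi_t^2=1,\qquad \|\xi_0-\E^{-m}\xi_0\|_6\le\psi_m\quad(m\ge0).
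\end{equation}
The filtration may be smaller than that of the innovations, as it may be in \eqref{eq:model}. Put $M_k=\xi_1+\dots+\xi_k$, with $M_k=0$ for $k\le0$. The constants in both lemmas depend only on $(\psi_m)$.

\begin{lem}\label{lem:BE}
Under \eqref{eq:mds}, $\sup_x|\P(M_n\le x\sqrt n)-\Phi(x)|\le C\Lambda_n^*/\sqrt n$. If $\psi_m=O(m^{-1/2})$, then $\Lambda_n^*$ may be replaced by $\Lambda_n$.
\end{lem}

Bounding the studentization error by a high quantile would spoil this rate. We need instead to know that $M_n$ is still spread out on the event where that error is large. For $n\ge2$ let
\[
J=\lceil\log_2n\rceil,\qquad r_j=2^{j/2},\qquad t_j=n-2^j,\qquad \pi_j=r_j/r_J .
\]

\begin{lem}\label{lem:conc}
Under \eqref{eq:mds} there are $C_0,C\ge1$ with the following property. Let $j_1\le J$ satisfy $r_{j_1}\ge C_0\Lambda_n$. Let $\cB_{j_1}\supset\dots\supset\cB_J\supset\cB_{J+1}=\emptyset$ with $\cB_j\in\cF_{t_{j+1}}$, and put $\Pi=\sum_{j=j_1}^J\P(\cB_j\setminus\cB_{j+1})/\pi_j$. Then for all $x$,
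\[
\P\big(\cB_{j_1}\cap\{|M_n-x|\le r_{j_1}\}\big)\le C\pi_{j_1}\big\{\Pi+(\Lambda_n/r_{j_1})^{4/3}\big\}.
\]
\end{lem}

Together the three lemmas give the upper bound.

\begin{theo}\label{th:upper}
In model \eqref{eq:model}, under Assumptions~\ref{ass:dep} and \ref{ass:link}, $\Delta_n=O(\Lambda_n^*/\sqrt n)$. If $\psi_m=O(m^{-1/2})$, then $\Delta_n=O(\Lambda_n/\sqrt n)$. In particular, $\Delta_n=O(n^{-1/2})$ when $\sum_{k\ge1}k^{-1/2}\psi_k<\infty$.
\end{theo}

We turn to lower bounds. From here to Theorem~\ref{th:two}, $g$ is any link allowed by Assumption~\ref{ass:link} and $\mathcal P$ is any law allowed in Section~\ref{sec:ex}. Let $N\sim N(0,1)$ and
\[
W_n=\sqrt n\,S_n/\sigma,\qquad \bar s_n=\frac1n\sum_{t=0}^{n-1}\sin\phi_t .
\]

\begin{lem}\label{lem:exp}
The model \eqref{eq:ex} satisfies Assumptions~\ref{ass:dep} and \ref{ass:link}. There are $\kappa_1\in\R$ and $\kappa_2>0$ such that, for every bounded $F$ with three bounded derivatives,
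\[
\E F(T_n)-\E F(N)=-\E[\bar s_n\Gamma(W_n)]+O\big(n^{-1/2}+\|\bar s_n\|_2^{4/3}\big),
\]
where $\Gamma(w)=(\kappa_1w_1+\kappa_2w_2)F'(w_3)$.
\end{lem}

The error therefore comes from dependence between the sample correlation of the two regressors and the score. If $\phi_t$ responds linearly to the past score for $\alpha_1$, the statistic is shifted.

\begin{theo}\label{th:one}
Let $(\vartheta_k)_{k\ge1}$ be positive and nonincreasing with $\sum_k\vartheta_k=\infty$. Put $\rho_n=n^{-1/2}\sum_{k\le n}\vartheta_k$, and suppose that $\sum_{k>n}\vartheta_k^2=O(\rho_n^2)$. There is a model \eqref{eq:ex} with $\delta(k)=O(\vartheta_k)$ such that, for every nonempty open interval $I$,
\[
\liminf_{n\to\infty}\ \rho_n^{-1}\sup_{x\in I}\{\P(T_n\le x)-\Phi(x)\}>0 .
\]
\end{theo}

A shift cancels to first order in a two-sided test. If $\phi_t$ responds to a product of two past scores, the statistic becomes overdispersed, and two-sided tests are affected too.

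\begin{theo}\label{th:two}
Let $\rho_n\downarrow0$ and $\sqrt n\,\rho_n\to\infty$. There is a model \eqref{eq:ex} with $\delta(k)=O(\rho_k/\sqrt k)$ such that, for every nonempty open interval $I\subset(0,\infty)$,
\[
\limsup_{n\to\infty}\ \rho_n^{-1}\sup_{x\in I}\{\P(|T_n|>x)-\P(|N|>x)\}>0 .
\]
\end{theo}

In both theorems the process is fixed and does not change with $n$.

\begin{cor}\label{cor:main}
Consider the models \eqref{eq:model} satisfying Assumptions~\ref{ass:dep} and \ref{ass:link}.
\begin{enumerate}
\item[(i)] For $a>1/2$, every model with $\delta(k)=O(k^{-a})$ has $\Delta_n=O(\rho_n(a))$, and some such model has $\Delta_n\asymp\rho_n(a)$, where
\[
\rho_n(a)=\begin{cases}n^{-1/2},&a>1,\\ n^{-1/2}\log n,&a=1,\\ n^{1/2-a},&1/2<a<1.\end{cases}
\]
\item[(ii)] For any positive sequence $\eta_n\to0$, some model with $\delta(k)=O(k^{-1/2})$ has $\limsup_n\Delta_n/\eta_n=\infty$.
\item[(iii)] Let $(\vartheta_k)$ be positive and nonincreasing. All models with $\delta(k)=O(\vartheta_k)$ have $\Delta_n=O(n^{-1/2})$ if and only if $\sum_k\vartheta_k<\infty$.
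\item[(iv)] For $1/2<a<1$ there is a model with $\gamma=0$ and $\delta(k)=O(k^{-a})$ in which, for a dense set of levels $\alpha$, the two-sided $t$-test of $\gamma=0$ rejects with probability at least $\alpha+c_\alpha n^{1/2-a}$ for infinitely many $n$, where $c_\alpha>0$.
\end{enumerate}
\end{cor}

The test in (iv) is the Bonferroni test of \cite{DZ} with one restriction. Its level guarantee $\alpha+O(\log n/\sqrt n)$ thus extends to $a\ge1$, by (i), and to no smaller exponent.

\section{Concluding remarks}

The examples show that the accuracy of sandwich inference cannot be judged from the separate behaviour of the response and the covariate, nor from their cross-correlations. The dependence that does the damage lies in the products that enter the design matrix.

The results have the following limits. We do not claim that twelve moments are necessary; Lemma~\ref{lem:BE} uses six moments of the score, against three in \cite{J26}. Corollary~\ref{cor:main}(iii) concerns monotone envelopes and does not settle the case of summable coefficients carried by sparse lags. At $a=1$ the logarithmic lower bound is proved for one-sided probabilities only. Finally, the lower bounds concern the statistics of Section~2 with normal critical values, and other procedures may do better.

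\section*{Supplementary material}

We first record three facts. For an integrable $\cE_t$-measurable $H$, with $t$ clear from the context, put
\[
H^{(0)}=\E^{t-1}H-\E H,\quad
H^{(i)}=\E^{t-2^i}H-\E^{t-2^{i-1}}H\ \ (1\le i\le J),\quad
H^{(J+1)}=H-\E^{t-2^J}H .
\]
These variables are centered and sum to $H-\E H$. For $i\le J$, $H^{(i)}$ is a function of $\varepsilon_{t-2^i+1},\dots,\varepsilon_t$, and so is independent of $\cE_{t-2^i}$. Call a causal sequence $(H_t)$ \emph{$q$-regular} if $\|H_t-\E^{t-m}H_t\|_q\le C\psi_m$ for all $m\ge0$. In that case
\[
\|H_t^{(i)}\|_q\le Cb_i/r_i,\qquad\text{where } b_i=r_i\psi_{\lfloor2^{i-1}\rfloor}.
\]

(F1) We have $\sum_{i=0}^{J+1}b_i\le C\Lambda_n$ and $\sum_{i=0}^{J+1}(J+2-i)b_i\le C\Lambda_n^*$. For $2\le i\le J$, compare the $i$-th term with the terms $2^{i-2}<k\le2^{i-1}$ on the right. For $i\le1$ use the term $k=1$, and note that $b_{J+1}\le\sqrt2\,b_J$.

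(F2) Let $(H_t)$ be $q$-regular and $\|f(x)-f(y)\|\le C(1+\|x\|+\|y\|)^{k-1}\|x-y\|$, with $1\le k\le q$. Then $(f(H_t))$ is $(q/k)$-regular. Indeed, $\|f(H_t)-\E^sf(H_t)\|_{q/k}\le2\|f(H_t)-f(\E^sH_t)\|_{q/k}$, and H\"older's inequality applies.

(F3) If $(H_t)$ is centered and $3$-regular, then $\|\sum_{t\in I}H_t\|_3\le C\Lambda_n\sqrt{|I|}$ for every interval $I\subset[1,n]$. Indeed, $\|\sum_{t\in I}H_t^{(i)}\|_3\le Cb_i\sqrt{|I|}$. For $i\le J$ this follows by splitting $I$ into residue classes modulo $2^i$, within which the terms are independent. For $i=J+1$ it follows from the triangle inequality.

\paragraph*{Proof of Theorem~\ref{th:upper}}\mbox{}

\step{Step 1 (reduction).}
Replace $\psi_m$ by a large multiple of $\psi_{(m-p-1)_+}$. This changes $\Lambda_n$ and $\Lambda_n^*$ by bounded factors and makes $(Y_t,Z_{t-1})$ $12$-regular. By (F2), $(U_t)$ is $6$-regular and $(G_t)$ is $3$-regular. Thus $\xi_t=\bv(A_0,L_0)^\top U_t$ satisfies \eqref{eq:mds} with one sequence $(\psi_m)$ for all $u$. Burkholder's inequality and (F3) give, for intervals $I\subset[1,n]$,
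\begin{equation}\label{eq:mom}
\Big\|\sum_{t\in I}U_t\Big\|_6\le C\sqrt{|I|},\qquad
\Big\|\sum_{t\in I}G_t\Big\|_3\le C\Lambda_n\sqrt{|I|}.
\end{equation}
So the event of Lemma~\ref{lem:lin} fails with probability at most $C\Lambda_n/\sqrt n$. On that event, since $\|S_n\|\le\|\bar G_n\|$,
\[
|\sqrt n\,T-M_n|\le R:=\frac{C_1}n\Big\|\sum_{t=1}^nU_t\Big\|\,\Big\|\sum_{t=1}^nG_t\Big\|.
\]
By Lemma~\ref{lem:BE} it suffices to show that $\P(|M_n-x|\le R)\le C\Lambda_n/\sqrt n$ for all $x$.

Let $j_0$ be the least $j$ with $r_j\ge C_0\Lambda_n$. If $j_0>J$ the claim is trivial. Otherwise Lemma~\ref{lem:conc}, with $\cB_{j_0}=\dots=\cB_J=\Omega$, gives $\P(|M_n-x|\le r_{j_0})\le C\Lambda_n/\sqrt n$. Also $\P(R>r_J)\le\E R/r_J\le C\Lambda_n/\sqrt n$.

\step{Step 2 (intermediate values of $R$).}
Fix $j_0<j_1\le J$ and put $\lambda=r_{j_1}/\Lambda_n\ge1$. Partition $[1,n]$ by intersecting it with $I_{j_1-1}=(t_{j_1+1},n]$ and $I_j=(t_{j+2},t_{j+1}]$, $j_1\le j\le J$. Then $|I_j|\le Cn\pi_j^2$. Define
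\[
\cA_j=\Big\{\Big\|\sum_{I_j}U_t\Big\|>c_1\lambda^{1/3}\sqrt{n\pi_j}\Big\}\cup
\Big\{\Big\|\sum_{I_j}G_t\Big\|>c_1\lambda^{2/3}\Lambda_n\sqrt{n\pi_j}\Big\}.
\]
Since $\sum_{j\le J}\sqrt{\pi_j}\le C$, a small constant $c_1$ ensures that $\{R>r_{j_1-1}\}\subset\bigcup_j\cA_j$. By \eqref{eq:mom} and Markov's inequality, $\P(\cA_j)\le C\lambda^{-2}\pi_j^{3/2}$.

The events $\cB_j=\bigcup_{i\ge j}\cA_i$, $j\ge j_1$, satisfy the hypotheses of Lemma~\ref{lem:conc} with $\Pi\le C\lambda^{-2}$. Hence
\[
\P(r_{j_1-1}<R\le r_{j_1},\ |M_n-x|\le R)
\le\P(\cA_{j_1-1})+C\pi_{j_1}\lambda^{-4/3}
\le C\lambda^{-1/3}\Lambda_n/\sqrt n .
\]
As $\lambda$ grows geometrically with $j_1$, the sum over $j_1$ is at most $C\Lambda_n/\sqrt n$. For the last assertion, $\sum k^{-1/2}\psi_k<\infty$ and monotonicity imply $\psi_m=O(m^{-1/2})$.\done

\paragraph*{A Gaussian limit used for Theorems~\ref{th:one} and \ref{th:two}}
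In model \eqref{eq:ex} put
\[
\chi_t=N_t\sgn N_{t-1},\qquad \chi_t'=N_t\sgn N_{t-1}' .
\]
Each of these sequences is i.i.d.\ $N(0,1)$. The vectors $(\chi_t,\chi_t',U_t/\sigma)$ are stationary ergodic martingale differences for $(\cE_t)$, with six moments. Conditioning on $\cE_{t-1}$ gives
\[
\E\chi_t\chi_t'=0,\qquad \E[\chi_tU_t]/\sigma=(0,\tau,0)^\top,\qquad \E[\chi_t'U_t]/\sigma=(0,0,\tau')^\top,
\]
where $\tau=\beta\,\E[Y_0\sgn N_0]/\sigma>0$ and $\tau'=\beta\sqrt{2/\pi}\,\E[\cos\phi_0]/\sigma$.

We use two standard facts on stationary ergodic square-integrable martingale differences \cite{HH,DM}. Their normalized partial-sum process converges weakly to a Brownian motion with the same covariance, and their central limit theorem also holds conditionally on $\cE_0$. Let $(\mathsf B,\mathsf B',\mathsf W)$ be the limit on the time interval $[-1,1]$, vanishing at time $0$. For $0\le y\le1$, Gaussian integration by parts gives
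\begin{align}
\E[\mathsf B_y\Gamma(\mathsf W_1)]&=y\,\tau\kappa_2\,\E F'(N),\label{eq:ibp1}\\
\E[(\mathsf B_y-\mathsf B_{y-1})(\mathsf B'_y-\mathsf B'_{y-1})\Gamma(\mathsf W_1)]&=y^2\tau\tau'\kappa_2\,\E F''(N).\label{eq:ibp2}
\end{align}
The normalized sums are bounded in $L^6$ and $\Gamma$ grows at most linearly. So the corresponding expectations for the partial sums converge to these values, uniformly in $y$. For the same reason,
\begin{equation}\label{eq:cond}
\big\|\E[\Gamma(W_n)\mid\cE_0]-\E\Gamma(W_n)\big\|_2\to0 .
\end{equation}

\paragraph*{Proof of Theorem~\ref{th:one}}
The hypotheses give $\sum\vartheta_k^2<\infty$, hence $\rho_n\to0$, and also $\sqrt n\rho_n\to\infty$.

\step{Step 1 (construction).}
Take $\phi_t=\sum_{k\ge1}\vartheta_{k+1}\chi_{t-k}$. This is a centered Gaussian process, so $\E\sin\phi_t=0$. For $k\ge1$, replacing $\varepsilon_0$ leaves $Y_k$ unchanged and changes $X_k$ by at most $(|N_k|+|N_k'|)|\phi_k-\widetilde\phi_k|$. Among the $\chi_t$, only $\chi_0$ and $\chi_1$ are affected. Thus $\delta(k)\le C\vartheta_k$.

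\step{Step 2 (linearization).}
Let $\bar\phi_n=n^{-1}\sum_{t=0}^{n-1}\phi_t$. Separating the coefficients with index at most $n$ from the others gives
\[
\|\bar\phi_n\|_2\le\rho_n+\Big(\sum_{k>n}\vartheta_k^2\Big)^{1/2}=O(\rho_n).
\]
Let $c_k=\E\phi_0\phi_k$, so that $0\le c_k\to0$. The process $\sin\phi_t-e^{-c_0/2}\phi_t$ has autocovariance $e^{-c_0}(\sinh c_k-c_k)=o(c_k)$. For each $\eta>0$, its sample mean therefore has variance at most $\eta\|\bar\phi_n\|_2^2+C_\eta/n$. Hence $\|\bar s_n-e^{-c_0/2}\bar\phi_n\|_2=o(\rho_n)$.

\step{Step 3 (the shift).}
Let $F'$ be a smooth probability density with compact support in $I$. We have
\[
\bar\phi_n=\E[\bar\phi_n\mid\cE_0]+\frac1n\sum_{k=2}^{n-1}\vartheta_k\sum_{s=1}^{n-k}\chi_s .
\]
The first term is centered and $O(\rho_n)$ in $L^2$. By \eqref{eq:cond} it contributes $o(\rho_n)$ to $\E[\bar\phi_n\Gamma(W_n)]$. Applying \eqref{eq:ibp1} to the second term, and then Lemma~\ref{lem:exp}, we obtain
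\begin{align*}
\int F'(x)\{\P(T_n\le x)-\Phi(x)\}\,dx&=\E F(N)-\E F(T_n)\\
&=\frac{e^{-c_0/2}\tau\kappa_2\,\E F'(N)}{\sqrt n}\sum_{k=2}^{n-1}\vartheta_k\Big(1-\frac kn\Big)+o(\rho_n).
\end{align*}
Since $(\vartheta_k)$ is nonincreasing and not summable, the right side is at least $c\rho_n$ for large $n$.\done

\paragraph*{Proof of Theorem~\ref{th:two}}\mbox{}

\step{Step 1 (construction).}
Choose integers $n_i\ge2$ increasing so fast that
\[
n_{i+1}\ge2n_i,\qquad \sum_i\rho_{n_i}\le\tfrac12,\qquad
\sum_{l>i}\rho_{n_l}=o(\rho_{n_i}),\qquad n_{i-1}=o(n_i\rho_{n_i}^2).
\]
Define
\[
Q_{i,t}=\frac1{n_i}\Big(\sum_{k=1}^{n_i-1}\chi_{t-k}\Big)\Big(\sum_{k=1}^{n_i-1}\chi'_{t-k}\Big),
\qquad \phi_t=-\sum_i\rho_{n_i}Q_{i,t}.
\]
The $Q_{i,t}$ are bounded in every $L^q$, and $\E|Q_{i,t}|\le1$. So $\E\cos\phi_0\ge1/2$ and $\tau'>0$. Changing the signs of all the $N_t'$ changes the sign of every $Q_{i,t}$. Hence $\E\sin\phi_t=0$, and the same holds for each partial sum of the series.

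Replacing $\varepsilon_0$ changes $Q_{i,k}$ only if $k\le n_i$, and then by $O(n_i^{-1/2})$ in $L^{12}$. Thus $\delta(k)\le C\sum_{n_i\ge k}\rho_{n_i}n_i^{-1/2}\le C\rho_k/\sqrt k$.

\step{Step 2 (linearization at $n=n_i$).}
Let $\phi_t^\circ=-\sum_{l<i}\rho_{n_l}Q_{l,t}$, an $n_{i-1}$-dependent sequence. In $L^2$,
\[
\sin\phi_t=\sin\phi_t^\circ-\rho_nQ_{i,t}\cos\phi_t^\circ+o(\rho_n).
\]
The sample mean of the first term is $O(\sqrt{n_{i-1}/n})=o(\rho_n)$ in $L^2$.

The sample mean of $Q_{i,t}(\cos\phi_t^\circ-\E\cos\phi_t^\circ)$ tends to zero in $L^2$. To see this, cut the sample into blocks with lengths of order $m=\sqrt{n\,n_{i-1}}$ and freeze $Q_{i,t}$ on each block, at a cost $O(\sqrt{m/n})$. The block means of the centered cosines are $O(\sqrt{n_{i-1}/m})$ in $L^4$. Since also $\E\cos\phi_t^\circ\to\E\cos\phi_0$,
\[
\bar s_n=-\rho_n\,\E[\cos\phi_0]\,\frac1n\sum_{t=0}^{n-1}Q_{i,t}+o(\rho_n)\qquad\text{in }L^2 .
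\]

\step{Step 3 (overdispersion).}
Let $F$ be even, with $F'$ on $(0,\infty)$ a smooth probability density compactly supported in $I$. Then $\E F''(N)=\E[NF'(N)]>0$. By Lemma~\ref{lem:exp} and \eqref{eq:ibp2}, along $n=n_i$,
\begin{equation}\label{eq:over}
\frac1{\rho_n}\int_0^\infty F'(x)\{\P(|T_n|>x)-\P(|N|>x)\}\,dx\longrightarrow\tfrac13\,\E[\cos\phi_0]\,\tau\tau'\kappa_2\,\E F''(N)>0 .
\end{equation}
This proves the theorem.\done

\paragraph*{Proof of Corollary~\ref{cor:main}}
(i) By \eqref{eq:psi} we may take $\psi_m=C(1+m)^{1/2-a}$. For $a\ge1$ use the second bound of Theorem~\ref{th:upper}. For $a<1$ use the first, with $\Lambda_n^*=O(n^{1-a})$. For $a\le1$ the lower bound is Theorem~\ref{th:one} with $\vartheta_k=k^{-a}$. For $a>1$ take the intercept-only linear model with i.i.d.\ symmetric signs. The statistic is then a function of a binomial count, so it has an atom of mass at least $cn^{-1/2}$.

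(ii) Apply Theorem~\ref{th:two} with $\rho_n=n^{-1/4}+\sup_{k\ge n}\sqrt{\eta_k}$.

(iii) If $\sum\vartheta_k<\infty$, then \eqref{eq:psi} allows $\psi_{2^i}\le C\sum_{l\ge i}2^{l/2}\vartheta_{2^l}$. So $\sum_i2^{i/2}\psi_{2^i}\le C\sum_l2^l\vartheta_{2^l}<\infty$, and Theorem~\ref{th:upper} applies. Otherwise $\min(\vartheta_k,1/k)$ is not summable, by Cauchy condensation, and it satisfies the hypotheses of Theorem~\ref{th:one}.

(iv) Apply Theorem~\ref{th:two} with $\rho_n=n^{1/2-a}$. By (i), the difference of probabilities in \eqref{eq:over} is $O(\rho_n)$ uniformly in $x$. By the reverse Fatou lemma, its ratio to $\rho_n$ has a positive upper limit at some point of each interval $I$.\done

\paragraph*{Proof of Lemma~\ref{lem:lin}}
Let $\lambda_0=\lambda_{\min}(A_0)$. For small $c$, on the given event, $\lambda_{\min}(A_n)\ge\lambda_0/2$ and $n^{-1}\sum_t\mathsf E_t\le C$. Up to a constant, $\mathsf E_t$ dominates every monomial of degree at most four in $|Y_t|$ and $\|Z_{t-1}\|$.

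The equation for $h=\theta-\theta_0$ reads $S_n-A_nh-R_n(h)=0$, with $\|R_n(h)\|\le C\|h\|^2$ because $g'$ is Lipschitz. For small $c$, the map $h\mapsto A_n^{-1}(S_n-R_n(h))$ sends the closed ball of radius $4\|S_n\|/\lambda_0$ into itself. Brouwer's theorem gives a root $\widehat h$ in this ball. It is unique, since the roots are the critical points of a loss that is strictly convex when $g'>0$ and $A_n$ is invertible.

The Lipschitz conditions give $\|\widehat A_n-A_n\|+\|\widehat L_n-L_n\|\le C\|S_n\|$, and hence $\widehat A_n\widehat h=S_n+O(\|S_n\|^2)$. Finally, $\bv$ is smooth near $(A_0,L_0)$, uniformly in $u$.\done

\paragraph*{Proof of Lemma~\ref{lem:conc}}
Note that $\Lambda_n\ge\psi_0\ge1$. Let $j_0$ be the least $j$ with $r_j\ge C_0\Lambda_n$, and assume $j_0\le J$. The number $C_0\ge1$ is chosen in Step~4, and no constant before that point depends on it. Throughout, $j_0\le j\le J$.

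Let $w(y)=(1+|y|)^{-4/3}$, so that $w(y+z)\le w(y)(1+|z|)^{4/3}$. Write $w_{j,k}=w((M_k-x)/r_j)$ and define the local norms
\[
\|H\|_{q,j}=\sup\big\{(\pi_j^{-1}\E[|H|^qw_{j,k}])^{1/q}:\ x\in\R,\ t_{j+1}\le k\le n\big\}.
\]
They satisfy the inequalities of H\"older and Minkowski. Put
\[
D=\max_j\|1\|_{1,j},\qquad K=\max_j\ \max_{t_{j+1}<t\le n}\|1+\xi_t^4\|_{1,j},
\]
so that $0<D\le K<\infty$. For $t_{j+1}\le s\le k\le n$, Burkholder's inequality for the martingale differences $w_{j,s}^{1/4}\xi_t$, $t>s$, gives
\begin{equation}\label{eq:burk}
\E[(M_k-M_s)^4w_{j,s}]\le CK\pi_j(k-s)^2 .
\end{equation}

\step{Step 1 (local norms are controlled by ordinary norms).}
Let $j\le l\le J$ and $s=t_{l+1}$, and let $H$ be independent of $\cE_s$. For $t_{j+1}\le k\le n$,
\[
w_{j,k}\le w_{l,k}\le w_{l,s}\,(1+|M_k-M_s|/r_l)^{4/3}.
\]
Apply H\"older's inequality with exponents $3/2$ and $3$ under the measure $w_{l,s}\,d\P$. By independence and \eqref{eq:burk},
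$\E[|H|^qw_{j,k}]\le\|H\|_{3q/2}^q(D\pi_l)^{2/3}(CK\pi_l)^{1/3}$. That is,
\begin{equation}\label{eq:dec0}
\|H\|_{q,j}^q\le C(r_l/r_j)D^{2/3}K^{1/3}\|H\|_{3q/2}^q .
\end{equation}
With $l=J+1$ this holds for every $H$, because $w\le1$ and $D\ge1$ (take $j=J$ and $k=x=0$).

Let $H$ be $\cE_t$-measurable with $t>t_{j+1}$. For $l=\max(i,j+1)$ we have $t-2^i\ge t_{l+1}$, so \eqref{eq:dec0} applies to $H^{(i)}$ with this $l$. It also applies to $\E^{t-2^j}H$ with $l=j+1$. Writing $\xi_t=\E^{t-2^j}\xi_t+\sum_{i>j}\xi_t^{(i)}$, we get
\[
\|\xi_t\|_{4,j}\le C(D^{2/3}K^{1/3})^{1/4}\Big(1+\sum_{i>j}(r_i/r_j)^{1/4}\,b_i/r_i\Big).
\]
The sum is at most $C\Lambda_n/r_j\le C$. Therefore $K\le D+CD^{2/3}K^{1/3}$, which gives $K\le CD$. Consequently
\begin{equation}\label{eq:dec}
\|H^{(i)}\|_{q,j}\le CD^{1/q}(1+r_i/r_j)^{1/q}\|H^{(i)}\|_{3q/2},\qquad 0\le i\le J+1 .
\end{equation}

\step{Step 2 (two Taylor estimates).}
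Suppose that $|\varphi^{(m)}(y)|\le Cr_j^{-m}w((y-x)/r_j)$ for $m=0,1,2$. We claim that for $t_{j+1}\le s\le k\le n$ and any $H$,
\begin{align}
\E|H\{\varphi(M_k)-\varphi(M_s)\}|&\le C\pi_jD^{1/4}\|H\|_{4/3,j}\,\sqrt{k-s}/r_j,\label{eq:T1}\\
\E|H\{\varphi(M_k)-\varphi(M_s)-\varphi'(M_s)(M_k-M_s)\}|&\le C\pi_jD^{1/2}\|H\|_{2,j}\,(k-s)/r_j^2.\label{eq:T2}
\end{align}
Put $z=(M_k-M_s)/r_j$ and $\bar w=w_{j,k}+w_{j,s}$. Treating $|z|\le1$ and $|z|>1$ separately shows that the first expression in braces is $O((|z|\wedge1)\bar w)$, that the second is $O(z^2w_{j,s})$, and that $(|z|\wedge1)^4\bar w\le Cz^4w_{j,s}$. H\"older's inequality, under $\bar w\,d\P$ and $w_{j,s}\,d\P$ respectively, and \eqref{eq:burk} prove the claim.

\step{Step 3 (one Lindeberg step).}
Let $\Psi_v(y)=\Phi((x-y)/\sqrt v)$, so that $\partial_v\Psi_v=\frac12\Psi_v''$. For $2^{j-1}\le v\le2^{j+2}$ and $m\ge1$,
\[
|\Psi_v^{(m)}(y)|\le C_mr_j^{-m}w((y-x)/r_j).
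\]
Fix $\max(t_j,0)<t\le n$, $2^{j-1}\le v\le2^{j+1}$ and $0\le\nu\le3$. Put $f=\Psi_v^{(\nu)}$ and $\zeta_t=\xi_t^2-1$. Then
\begin{equation}\label{eq:lind}
\Psi_v^{(\nu)}(M_t)-\Psi_{v+1}^{(\nu)}(M_{t-1})=f'(M_{t-1})\xi_t+\tfrac12f''(M_{t-1})\zeta_t+\mathcal R_t,
\end{equation}
where
\begin{equation}\label{eq:rem}
\begin{aligned}
|\mathcal R_t|&\le Cr_j^{-\nu-3}(1+|\xi_t|^3)w_{j,t-1},\\
|\mathcal R_t-\tfrac16f'''(M_{t-1})\xi_t^3|&\le Cr_j^{-\nu-4}(1+\xi_t^4)w_{j,t-1}.
\end{aligned}
\end{equation}
For $|\xi_t|\le r_j$ this is Taylor's formula in $y$ and in $v$. For $|\xi_t|>r_j$, bound the Taylor terms in $y$ separately, and integrate the bound on $f'$ to get $|f(M_t)-f(M_{t-1})|\le Cr_j^{-\nu}w_{j,t-1}|\xi_t/r_j|^{7/3}$.

Multiply \eqref{eq:lind} by $\one_\cB$, where $\cB\in\cF_{t_{j+1}}$, and take expectations. The first term vanishes. Put $\mu=\pi_jr_j^{-\nu-3}D^{3/4}\|\one_\cB\|_{4,j}$. By H\"older's inequality and $K\le CD$, the term $\mathcal R_t$ contributes at most $C\mu$.

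By (F2), $(\zeta_t)$ is $3$-regular, so \eqref{eq:dec} gives
\begin{equation}\label{eq:zeta}
\|\zeta_t^{(i)}\|_{2,j}\le CD^{1/2}(1+r_i/r_j)^{1/2}b_i/r_i .
\end{equation}
If $i\le j$, then $s=t-2^i>t_{j+1}$, and $\E[\one_\cB\zeta_t^{(i)}f''(M_s)]=0$ by independence. Apply \eqref{eq:T1} with $\varphi=r_j^{\nu+2}f''$, $k=t-1$ and $H=\one_\cB\zeta_t^{(i)}$, noting that $\|H\|_{4/3,j}\le\|\one_\cB\|_{4,j}\|\zeta_t^{(i)}\|_{2,j}$. If $i>j$, apply H\"older's inequality directly, with exponents $4,4,2$. This yields
\begin{equation}\label{eq:pieces}
|\E[\one_\cB\zeta_t^{(i)}f''(M_{t-1})]|\le C\mu\,b_i\min\{1,(r_j/r_i)^{1/2}\}.
\end{equation}
Let $\bar b_j=\sum_{i=0}^{J+1}b_i\min\{1,(r_j/r_i)^{1/2}\}$, so that $1\le\bar b_j\le C\Lambda_n$. We have proved
\begin{equation}\label{eq:step}
\big|\E\big[\one_\cB\{\Psi_v^{(\nu)}(M_t)-\Psi_{v+1}^{(\nu)}(M_{t-1})\}\big]\big|
\le C\pi_jr_j^{-\nu-3}\,\bar b_j\,D^{3/4}\|\one_\cB\|_{4,j}.
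\end{equation}

\step{Step 4 (closing the estimate).}
Let $\mathsf a=\max_{j_1\le j\le J}\|\one_{\cB_j}\|_{1,j}$. Fix $j\ge j_1$ and $t_{j+1}\le k\le n$. We may assume $k\ge0$, since $M_k=M_0$ for $k<0$. Let $v_t=n-t+2^j$, and let $f_t=-\Psi_{v_t}'$ be the $N(x,v_t)$ density. For $1\le t\le n$ put $j(t)=\min\{i\ge j:t>t_i\}$. Then $j(t)\le J$ and $2^{j(t)-1}\le v_t\le2^{j(t)+1}$, and at most $2^i$ times $t$ have $j(t)=i$.

On $\cB_i\setminus\cB_{i+1}$, with $i\ge j$, the indicator $\one_{\cB_{j(t)}}$ equals one exactly when $t>t_i$. Also $f_s\le C/r_i$ for $s\le\max(t_i,0)$. Telescoping gives
\[
\one_{\cB_j}f_k(M_k)\le C\sum_{i=j}^J\frac{\one_{\cB_i\setminus\cB_{i+1}}}{r_i}
+\sum_{t=1}^k\one_{\cB_{j(t)}}\{f_t(M_t)-f_{t-1}(M_{t-1})\}.
\]
By \eqref{eq:step} with $\nu=1$, the right side has expectation at most
\[
\frac{C\Pi}{r_J}+C\sum_{i=j}^J2^i\pi_ir_i^{-4}\Lambda_nD^{3/4}\mathsf a^{1/4}
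\le\frac C{r_J}\Big(\Pi+\frac{\Lambda_n}{r_{j_1}}D^{3/4}\mathsf a^{1/4}\Big).
\]
Now $f_k\ge c/r_j$ on $[x-r_j,x+r_j]$, the point $x$ is arbitrary, and $\sum_{m\in\mathbb Z}w(m)<\infty$. Therefore
\begin{equation}\label{eq:self}
\mathsf a\le C\Pi+C(\Lambda_n/r_{j_1})D^{3/4}\mathsf a^{1/4}.
\end{equation}
First take $j_1=j_0$ and $\cB_{j_0}=\dots=\cB_J=\Omega$. Then $\mathsf a=D$ and $\Pi=1$, so $D\le C+CD/C_0$. Choosing $C_0$ large gives $D\le C$. For general events, \eqref{eq:self} now gives $\mathsf a\le C\Pi+C(\Lambda_n/r_{j_1})^{4/3}$. The lemma is the case $j=j_1$, $k=n$.\done

\paragraph*{Proof of Lemma~\ref{lem:BE}}
We keep the notation of the previous proof, where now $D,K\le C$. If $j_0>J$ there is nothing to prove. Put $f_t=\Psi_{n-t+2^{j_0}}$ and $j(t)=\min\{j\ge j_0:t>t_j\}$.

\step{Step 1 (the first bound).}
We have $|\one\{M_n\le x\}-f_n(M_n)|\le Cw_{j_0,n}$ and $|f_0(0)-\Phi(x/\sqrt n)|\le C2^{j_0}/n$. Since $\pi_{j_0}\le C\Lambda_n/\sqrt n$,
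\begin{equation}\label{eq:tel}
\P(M_n\le x)-\Phi(x/\sqrt n)=\sum_{t=1}^n\E[f_t(M_t)-f_{t-1}(M_{t-1})]+O(\Lambda_n/\sqrt n).
\end{equation}
By \eqref{eq:step} with $\nu=0$ and by (F1), the sum is at most $Cr_J^{-1}\sum_{j\le J}\bar b_j\le C\Lambda_n^*/\sqrt n$ in absolute value.

\step{Step 2 (cancellation in third derivatives).}
Assume from now on that $\psi_m=O(m^{-1/2})$, so that $b_i\le C$. Fix $t$, let $j=j(t)$, and let $0\le i\le j$ and $s=t-2^i$. Suppose that $H$ is $\cE_t$-measurable and
\begin{equation}\label{eq:Hcond}
\|H\|_2\le C,\qquad \|H^{(l)}\|_2\le Cr_i/r_l\quad(i<l\le J+1).
\end{equation}
We claim that
\begin{equation}\label{eq:third}
|\E[Hf_t'''(M_s)]|\le\frac C{r_J}\Big\{\frac1{r_J^2}+\frac{\Lambda_n}{r_j^3}+(j-i+1)\frac{r_i}{r_j^3}\Big\}.
\end{equation}
Write $H=\E H+\sum_lH^{(l)}$. Telescoping from time $0$ to time $s$, using \eqref{eq:step} with $\nu=3$, gives
\[
|\E f_s'''(M_s)|\le Cr_J^{-3}+C\sum_{l=j}^J2^l\pi_lr_l^{-6}\Lambda_n\le Cr_J^{-3}+C\Lambda_nr_J^{-1}r_j^{-3}.
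\]
For $s\le0$ the first term alone suffices. By the heat equation, $\E|f_t'''(M_s)-f_s'''(M_s)|\le C2^ir_j^{-5}\pi_j$. This deals with $\E H$. The components $H^{(l)}$ fall into three groups.
\begin{itemize}
\item For $l\le i$ the contribution is zero, by independence.
\item For $i<l\le j$, subtract $f_t'''(M_{t-2^l})$, which is independent of $H^{(l)}$. By \eqref{eq:T1} and \eqref{eq:dec}, the contribution is at most $C\pi_jr_j^{-3}(r_i/r_l)(r_l/r_j)$.
\item For $l>j$, H\"older's inequality and \eqref{eq:dec} give $C\pi_jr_j^{-3}(r_l/r_j)^{3/4}r_i/r_l$. These bounds sum to at most $C\pi_jr_j^{-4}r_i$.
\end{itemize}
This proves \eqref{eq:third}. For fixed $i$, its right side summed over all $t$ with $j(t)\ge i$ is at most
\begin{equation}\label{eq:thirdsum}
\frac C{r_J}\Big\{1+\Lambda_n\sum_{j\ge j_0}r_j^{-1}+\sum_{j\ge i}(j-i+1)\frac{r_i}{r_j}\Big\}\le\frac C{r_J}.
\end{equation}

\step{Step 3 (the second bound).}
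By \eqref{eq:lind} and \eqref{eq:rem}, the $t$-th term of the sum in \eqref{eq:tel} equals
\[
\tfrac12\sum_{i=0}^{J+1}\E[\zeta_t^{(i)}f_t''(M_{t-1})]+\tfrac16\E[\xi_t^3f_t'''(M_{t-1})]+O(\pi_jr_j^{-4}),\qquad j=j(t).
\]
The error terms sum to $O(1/r_J)$. By (F2), $(\xi_t^3)$ is $2$-regular, so $\xi_t^3$ satisfies \eqref{eq:Hcond} with $i=0$. By \eqref{eq:thirdsum}, the cubic terms also sum to $O(1/r_J)$. By \eqref{eq:pieces}, the terms with $i>j(t)$ sum to at most $Cr_J^{-1}\sum_j\sum_{i>j}(r_j/r_i)^{1/2}b_i\le C\Lambda_n/r_J$.

For $i\le j$, put $s=t-2^i$ and $H=\zeta_t^{(i)}(M_{t-1}-M_s)/b_i$. Independence, \eqref{eq:T2} and \eqref{eq:zeta} give
\[
\E[\zeta_t^{(i)}f_t''(M_{t-1})]=b_i\,\E[Hf_t'''(M_s)]+O(\pi_jr_j^{-4}r_ib_i).
\]
For fixed $i$, the error terms sum over $t$ to $O(b_i/r_J)$.

It remains to check \eqref{eq:Hcond} for this $H$. We have $\|H\|_2\le\|\zeta_t^{(i)}\|_3\|M_{t-1}-M_s\|_6/b_i\le C$, which also covers $l=i+1$. For $l\ge i+2$, the factor $\zeta_t^{(i)}$ comes out of the conditional expectations that define $H^{(l)}$. Their difference, applied to any $\xi_k$ with $s<k<t$, has $L^6$ norm at most $2\psi_{2^{l-2}}\le C/r_l$. Hence $\|H^{(l)}\|_2\le Cr_i^{-1}2^i/r_l=Cr_i/r_l$.

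By \eqref{eq:thirdsum}, the terms with index $i\le j(t)$ thus contribute $O(b_i/r_J)$ for each $i$. Summing over $i$ and using (F1) completes the proof.\done

\paragraph*{Proof of Lemma~\ref{lem:exp}}\mbox{}

\step{Step 1 (the design matrix).}
The process is causal and has twelve moments. We have $\Sigma:=\E Z_0Z_0^\top=\operatorname{diag}(B,1)$, where $B=\E[(1,Y_0)^\top(1,Y_0)]$ is positive definite. So $A_0=g'(\omega_0)\Sigma$ and $L_0=\sigma^2\Sigma$ are positive definite, and both assumptions hold.

Let $P$ be the $3\times3$ matrix with ones in positions $(2,3)$ and $(3,2)$ and zeros elsewhere. Each of $(Y_t)$ and $(X_t)$ is i.i.d. With $e_t=Y_t-g(\omega_0)$, the sequences $U_t$, $Y_tX_t-\beta\sin\phi_t$ and $(e_t^2-\sigma^2)Z_{t-1}Z_{t-1}^\top$ are martingale differences. Hence, up to errors that are $O(n^{-1/2})$ in $L^3$,
\[
A_n=g'(\omega_0)(\Sigma+\beta\bar s_nP),\qquad L_n=\sigma^2(\Sigma+\beta\bar s_nP),
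\]
and the other entries of $\bar G_n$ vanish. Let $\Xi_n$ be the norm of all these errors. The event of Lemma~\ref{lem:lin} fails with probability $O(\|\bar s_n\|_2^2+1/n)$.

\step{Step 2 (expansion of the statistic).}
For $\Sigma_y=\Sigma+yP$, the vector $\sigma\bv(g'(\omega_0)\Sigma_y,\sigma^2\Sigma_y)$ is $\Sigma_y^{-1/2}u$ or $\Sigma_y^{-1}u/(u^\top\Sigma_y^{-1}u)^{1/2}$. At $y=0$ it equals $u$. Its derivative there has third coordinate zero, and its first two coordinates are respectively
\[
-(B+B^{1/2})^{-1}(0,1)^\top\qquad\text{or}\qquad-B^{-1}(0,1)^\top .
\]
For the first formula, differentiating $\Sigma_y^{1/2}\Sigma_y^{1/2}=\Sigma_y$ shows that the derivative of $\Sigma_y^{1/2}$ has zero diagonal blocks and upper right block $(B^{1/2}+I)^{-1}(0,1)^\top$.

Define $(\kappa_1,\kappa_2)^\top$ as $-\beta$ times the displayed vector. Both $B$ and $B+B^{1/2}$ are positive definite, so $\kappa_2>0$. On the event of Lemma~\ref{lem:lin}, Taylor's formula gives
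\[
F(T_n)=F(W_{n,3})-\bar s_n\Gamma(W_n)+O\big((1+\|W_n\|)^2(\bar s_n^2+\Xi_n+n^{-1/2})\big).
\]
Since $\|W_n\|_6\le C$ and $|\bar s_n|\le1$, H\"older's inequality bounds the mean of the remainder by $C(\|\bar s_n\|_2^{4/3}+n^{-1/2})$. The complementary event contributes at most a constant times its probability to the power $5/6$, which is no larger in order.

\step{Step 3 (the leading term).}
It remains to show that $\E F(W_{n,3})=\E F(N)+O(n^{-1/2})$. We have $W_{n,3}=m_n$, where $m_t=\sum_{s=1}^te_sX_{s-1}/(\sigma\sqrt n)$ is a martingale with predictable variance $v_t=n^{-1}\sum_{s=1}^tX_{s-1}^2$. The last time $\iota\le n$ with $v_\iota\le1$ is a stopping time. Put $F_v(y)=\E F(y+\sqrt vN)$.

On $\{t\le\iota\}\in\cE_{t-1}$, compare the $t$-th increment with a Gaussian variable of the same conditional variance. Each comparison costs $O(n^{-3/2})$ in expectation, so $\E F_{1-v_\iota}(m_\iota)=\E F(N)+O(n^{-1/2})$. A second-order expansion and optional stopping give
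\[
|\E F(m_n)-\E F_{1-v_\iota}(m_\iota)|\le C\,\E[(v_n-v_\iota)+(1-v_\iota)]
\le C\,\E|v_n-1|+\frac Cn\,\E\max_{0\le t<n}X_t^2 .
\]
This is $O(n^{-1/2})$ because the $X_t$ are i.i.d.\ standard Gaussian.\done

\end{document}
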